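# The Closed Form of the Gaussian Schrödinger Bridge Has a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Schrödinger bridge between two Gaussian measures, relative to a linear stochastic differential equation (SDE), is a Markov Gaussian process with explicit mean, covariance and drift. Bunne, Hsieh, Cuturi and Krause proved this by combining static entropic optimal transport, the structure theory of Schrödinger bridges and a generator computation. Other derivations use coupled Riccati equations or Doob's $h$-transform. We give a short, self-contained proof of the full theorem that needs none of these tools. The bridge is obtained from the solution formula of the reference SDE by replacing one scalar with a positive definite matrix. A single covariance identity then gives its marginals, identifies its drift, and reduces its optimality to Gibbs' inequality.

## 1 Introduction

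The *Schrödinger bridge* problem asks for the stochastic process that has two prescribed end marginals and is closest in relative entropy to a reference process (Léonard, 2014). Explicit solutions are rare. The principal example is the *Gaussian Schrödinger bridge* (GSB), in which the marginals are Gaussian and the reference is a linear SDE. Bunne et al. (2023, Theorem 3) give its closed form for a class of references that includes those used in diffusion models.

The known derivations are much heavier than the answer. They obtain the endpoint law, the intermediate marginals and the drift by different arguments, and then have to reconcile them. This paper obtains all three from one formula for the sample paths. Our **contributions** are as follows.

1. We prove the theorem of Bunne et al. in full, including existence, uniqueness and the symmetry of the drift matrix. The tools are Itô's isometry for deterministic integrands, the product rule, the independence of uncorrelated jointly Gaussian variables, and Gibbs' inequality. No result on optimal transport or Schrödinger bridges is assumed.

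2. We explain the form of the drift matrix $S_t^\top\Sigma_t^{-1}$. The matrices $S_t$ and $\Sigma_t$ have a common left factor. What remains after cancelling it is a rational function of one fixed symmetric matrix.

The whole proof consists of the scalar identities (3) and Appendices A and B.

## 2 Preliminaries on Linear Reference Processes

Throughout, $\xi=\mathcal N(\mu_0,\Sigma_0)$ and $\xi'=\mathcal N(\mu_1,\Sigma_1)$ are Gaussian measures on $\mathbb R^d$ with $\Sigma_0,\Sigma_1\succ0$, and $W$ is a standard Brownian motion. The notation $A\succ0$ means that $A$ is symmetric and positive definite. A dot denotes a time derivative.

### 2.1 The Reference SDE

Let $c_t\in\mathbb R$, $\alpha_t\in\mathbb R^d$ and $g_t\ge0$ be continuous on $[0,1]$, with $g\not\equiv0$. The reference process solves

$$dY_t=(c_tY_t+\alpha_t)\,dt+g_t\,dW_t .$$

Put

$$\tau_t=\exp\int_0^tc_u\,du,\qquad \zeta(t)=\tau_t\int_0^t\tau_u^{-1}\alpha_u\,du,\qquad q_t=\int_0^t\tau_u^{-2}g_u^2\,du,$$

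and $\kappa(s,t)=\tau_s\tau_tq_s$ for $s\le t$. Variation of constants gives

$$Y_t=\zeta(t)+\tau_t\Big(Y_0+\int_0^tg_u\tau_u^{-1}\,dW_u\Big).\tag{1}$$

### 2.2 The Interpolation Coefficients

We use the coefficients of Bunne et al., writing $\sigma$ for their $\sigma_\star$:

$$r_t=\frac{\kappa(t,1)}{\kappa(1,1)},\qquad \bar r_t=\tau_t-r_t\tau_1,\qquad \rho_t=\frac{q_t}{q_1},\qquad \sigma^2=\frac{\kappa(1,1)}{\tau_1}.\tag{2}$$

Thus $\sigma^2r_t=\tau_tq_t$ and $\bar r_t=\tau_t(1-\rho_t)$. In particular, $r_t$ and $\bar r_t$ are nonnegative and never both zero, and $(\bar r_t,r_t)$ goes from $(1,0)$ at $t=0$ to $(0,1)$ at $t=1$. Differentiating gives $\sigma^2\dot r_t=c_t\sigma^2r_t+g_t^2/\tau_t$ and $\dot{\bar r}_t=c_t\bar r_t-g_t^2/(\tau_tq_1)$. Hence

$$\sigma^2(\dot r_t\bar r_t-r_t\dot{\bar r}_t)=g_t^2,\tag{3a}$$

$$\sigma^2r_t\bar r_t=\kappa(t,t)(1-\rho_t),\tag{3b}$$

$$\sigma^2r_t\dot{\bar r}_t=c_t\kappa(t,t)(1-\rho_t)-g_t^2\rho_t.\tag{3c}$$

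The argument rests on (3a). The other two identities only translate our formulas into the published notation.

## 3 The Gaussian Schrödinger Bridge Problem and Proof Overview

### 3.1 The Problem

Let $\mathbb Q$ be the measure induced by (1) on $C([0,1];\mathbb R^d)$ when $Y_0$ has distribution $\mathbb Q_0$. The problem is

$$\min_{\mathbb P_0=\xi,\ \mathbb P_1=\xi'}D_{\rm KL}(\mathbb P\,\|\,\mathbb Q),\tag{GSB}$$

where $\mathbb P$ ranges over all probability measures on path space with the given end marginals.

We allow any $\sigma$-finite $\mathbb Q_0$ such that $\xi\ll\mathbb Q_0$ and $\log(d\xi/d\mathbb Q_0)\in L^1(\xi)$. This includes $\xi$ itself and Lebesgue measure. For a probability measure $\mathbb Q_0$, the condition says that $D_{\rm KL}(\xi\|\mathbb Q_0)<\infty$, and without it every competitor has infinite cost. Every competitor would also have infinite cost if $\Sigma_1$ were singular. Finally, $\Sigma_0\succ0$ is needed to write down the published formula; see the remark in Section 5 for the singular case.

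### 3.2 Earlier Proofs and the Present One

**Technical challenges; related work.** We know of three routes to the closed form.

- **From the static problem.** Bunne et al. (2023) import the solution of static Gaussian entropic transport (Bojilov and Galichon, 2016; Janati et al., 2020; Mallasto et al., 2021). They take the reduction to the static problem, the Markov property and the gradient form of the drift from Léonard (2014). They then find the generator by expanding conditional moments to first order. Tang (2026) follows this proof. Huang (2025) replaces the generator step by a general theorem expressing the drift as a conditional expectation. That derivation still imports the static solution, and it ends with a Gaussian computation that matches the two drifts.

- **From control theory.** Chen, Georgiou and Pavon (2016) treat centered marginals and matrix coefficients. They turn two Riccati equations with coupled boundary values into Lyapunov equations, find two solutions, and show that one stays nonsingular. To prove optimality in relative entropy (Theorem 10 of the arXiv version), they compare the SDEs of the pinned processes. They also verify a first-order condition for the endpoint law through three auxiliary matrix differential equations.

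- **From potentials.** One can solve for quadratic Schrödinger potentials (Janati et al., 2020; Akyildiz et al., 2024) and apply the $h$-transform theorem (Jamison, 1975; Dai Pra, 1991). Gushchin et al. (2023) build explicit bridges from potentials in this way. The drift then comes from a Gaussian convolution, while the marginals and the formula $S_t^\top\Sigma_t^{-1}$ need further computation.

**Our approach.** By (2), the integrating factor in (1) is $\tau_t=\bar r_t+r_t\tau_1$. We replace the number $\tau_1$ by a matrix $A\succ0$. The resulting process is Gaussian and Markov, and solves a linear SDE, for the same reasons as (1). There is therefore no drift to derive and no differential equation to solve. By (3a), the covariance of its noise term is *affine in $A$*. This gives the marginals, and it shows that the process has the same bridges as the reference.

Several ingredients are known. The closest earlier proof is that of Chen et al. (2016), whose plan we share: exhibit a linear diffusion with the right bridges and the right endpoint law. The quadratic equation (12) for $A$ appears in their paper, as does an equivalent feedback law. The use of a product-form density to certify optimality goes back to Csiszár (1975). In one dimension, our processes are instances of Doob's (1949) transformation, and they are known to be $h$-transforms of one another (Benjamini and Lee, 1997; Alili and Patie, 2014). What we add is the use of the covariance identity (5) in place of both the change-of-measure theory and the Riccati analysis, together with the factorization (13).

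## 4 A Family of Gaussian Processes with a Common Bridge

### 4.1 The Brownian Case

The idea is easiest to see for the reference $\sigma W_t$, where $r_t=t$ and $\bar r_t=1-t$. Without noise, optimal transport between centered Gaussians moves a point $x$ along $M_tx$, where $M_t=(1-t)I+tA$ and $A\succ0$ (McCann, 1997). Adding noise to a flow of this form gives

$$X_t=M_t\Big(x+\sigma\int_0^tM_u^{-1}\,dW_u\Big).$$

Since $\int_0^sM_u^{-2}\,du=sM_s^{-1}$, for $s\le t$ we have

$$\operatorname{Cov}(X_s,X_t)=\sigma^2sM_t=\sigma^2s(1-t)I+st\,\sigma^2A .$$

The first summand is the covariance of a Brownian bridge. The second is that of a straight line with a random endpoint. So $A$ affects only the endpoint, and we may choose it to match the target covariance.

### 4.2 The General Case

For $A\succ0$, define

$$M_t=\bar r_tI+r_tA,\qquad G_t^A=M_t\int_0^tg_uM_u^{-1}\,dW_u.\tag{4}$$

Here $M_t\succ0$, $M_0=I$ and $M_1=A$. All the matrices $M_s$ and $\dot M_t$ are symmetric and commute with one another. For $A=\tau_1I$ we have $M_t=\tau_tI$, so $G^{\tau_1I}$ is the noise term of the reference (1).

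**Lemma 1.** *For every $A\succ0$, the centered Gaussian process $G^A$ satisfies*

$$\mathbb E\big[G_s^A(G_t^A)^\top\big]=\sigma^2r_sM_t\qquad(s\le t).\tag{5}$$

*In particular, $G_1^A\sim\mathcal N(0,\sigma^2A)$. The process $B_t^A=G_t^A-r_tG_1^A$ is independent of $G_1^A$, and its law does not depend on $A$.*

The proof is in Appendix A.

## 5 The Closed Form of General Gaussian Schrödinger Bridges

With $\sigma$ as in (2), set

$$D=\big(4\Sigma_0^{1/2}\Sigma_1\Sigma_0^{1/2}+\sigma^4I\big)^{1/2},\qquad C=\tfrac12\big(\Sigma_0^{1/2}D\,\Sigma_0^{-1/2}-\sigma^2I\big),$$

$$P_t=\dot r_t(r_t\Sigma_1+\bar r_tC),\qquad Q_t=-\dot{\bar r}_t(\bar r_t\Sigma_0+r_tC),$$

$$S_t=P_t-Q_t^\top+\big[c_t\kappa(t,t)(1-\rho_t)-g_t^2\rho_t\big]I.\tag{6}$$

Parts 1 and 2 below are Theorem 3 of Bunne et al. (2023). Part 3 is the representation from which we derive them.

**Theorem 1.** *Problem (GSB) has a unique solution $\mathbb P^\star$. It is the law of a process $X$ with the following properties.*

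1. *$X$ is a Markov Gaussian process, and $X_t\sim\mathcal N(\mu_t,\Sigma_t)$ with*

$$\mu_t=\bar r_t\mu_0+r_t\mu_1+\zeta(t)-r_t\zeta(1),\tag{7}$$

$$\Sigma_t=\bar r_t^2\Sigma_0+r_t^2\Sigma_1+r_t\bar r_t(C+C^\top)+\kappa(t,t)(1-\rho_t)I.\tag{8}$$

2. *The matrix $S_t^\top\Sigma_t^{-1}$ is symmetric, and*

$$dX_t=\big[S_t^\top\Sigma_t^{-1}(X_t-\mu_t)+\dot\mu_t\big]dt+g_t\,dW_t.\tag{9}$$

3. *With $A=\Sigma_0^{-1}C$ in (4) and $X_0\sim\xi$ independent of $W$,*

$$X_t=\mu_t+M_t\Big(X_0-\mu_0+\int_0^tg_uM_u^{-1}\,dW_u\Big),\tag{10}$$

$$S_t^\top\Sigma_t^{-1}=\dot M_tM_t^{-1}.\tag{11}$$

The proof is in Appendix B. By (11), one diagonalization of $A$ diagonalizes the drift matrix at all times, although the matrices $\Sigma_t$ need not commute with one another.

**Example.** For the reference $\sigma W_t$, the drift is

$$(A-I)\big((1-t)I+tA\big)^{-1}(x-\mu_t)+\mu_1-\mu_0 .$$

**Remark.** The proof also covers a singular $\Sigma_0$, for which the formula for $C$ is undefined. In that case define $A\succ0$ by

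$$A^{-1}=\tfrac12\Sigma_1^{-1/2}\Big[\big(4\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2}+\sigma^4I\big)^{1/2}+\sigma^2I\Big]\Sigma_1^{-1/2},$$

and put $C=\Sigma_0A$. Then $A^{-1}\Sigma_1A^{-1}-\sigma^2A^{-1}=\Sigma_0$, so (12) below holds. The rest of the proof is unchanged, except that at times with $r_t=0$ the drift matrix must be read as $\dot M_tM_t^{-1}$.

## 6 Conclusion

The Gaussian Schrödinger bridge and its reference process belong to one family indexed by a positive definite matrix. All members of the family have the same bridges, and the same mixed term in the logarithm of their endpoint densities. The problem is therefore solved by the member that has the right marginals.

**Limitations.** The argument verifies an explicit candidate, so it says nothing about non-Gaussian marginals or nonlinear references. The symmetry of the drift matrix relies on $c_t$ and $g_t$ being scalars. The construction and the proof of optimality do not, as Appendix C shows.

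## Appendix A. Proof of Lemma 1

We drop the superscript $A$. The terms containing $A$ cancel in $\dot r_tM_t-r_t\dot M_t$, so (3a) gives

$$\frac{d}{dt}\big(\sigma^2r_tM_t^{-1}\big)=\sigma^2(\dot r_tM_t-r_t\dot M_t)M_t^{-2}=g_t^2M_t^{-2}.$$

Since $r_0=0$, Itô's isometry yields (5):

$$\mathbb E[G_sG_t^\top]=M_s\Big(\int_0^sg_u^2M_u^{-2}\,du\Big)M_t=\sigma^2r_sM_t\qquad(s\le t).$$

Taking $t=1$ gives $\mathbb E[B_sG_1^\top]=\sigma^2r_sA-r_s\sigma^2A=0$. As $B$ and $G_1$ are jointly Gaussian, they are independent. Consequently, for $s\le t$,

$$\mathbb E[B_sB_t^\top]=\sigma^2r_sM_t-r_sr_t\,\sigma^2A=\sigma^2r_s\bar r_tI .$$

This covariance determines the law of $B$ and does not involve $A$. ∎

## Appendix B. Proof of Theorem 1

We define $X$ by (10), check that it has the stated marginals and drift, and show that its law $\mathbb P^\star$ is the unique minimizer.

**The matrix $A$.** Since $D\succ\sigma^2I$, we have

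$$A=\Sigma_0^{-1}C=\tfrac12\Sigma_0^{-1/2}(D-\sigma^2I)\Sigma_0^{-1/2}\succ0 .$$

Moreover $A\Sigma_0A+\sigma^2A=\tfrac14\Sigma_0^{-1/2}(D-\sigma^2I)(D+\sigma^2I)\Sigma_0^{-1/2}$. By the definition of $D$, therefore,

$$C=\Sigma_0A,\qquad A\Sigma_0A+\sigma^2A=\Sigma_1.\tag{12}$$

**Marginals and drift.** The process $X_t=\mu_t+M_t(X_0-\mu_0)+G_t^A$ is Gaussian with mean $\mu_t$. It is Markov because the increments of $M_t^{-1}(X_t-\mu_t)$ are independent of the past. The product rule applied to (10) gives

$$dX_t=\big[\dot M_tM_t^{-1}(X_t-\mu_t)+\dot\mu_t\big]dt+g_t\,dW_t .$$

By (5), $\operatorname{Cov}(X_t)=N_tM_t\succ0$, where $N_t=M_t\Sigma_0+\sigma^2r_tI$. By (12),

$$N_t=\bar r_t\Sigma_0+r_tC^\top+\sigma^2r_tI,\qquad N_tA=\bar r_tC+r_t\Sigma_1 .$$

Add these two equations with weights $(\bar r_t,r_t)$, and then with weights $(\dot{\bar r}_t,\dot r_t)$. By (3b) and (3c), the results are the matrices in (8) and (6):

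$$N_tM_t=\Sigma_t,\qquad N_t\dot M_t=S_t.\tag{13}$$

Thus $X_t\sim\mathcal N(\mu_t,\Sigma_t)$, and in particular $X_1\sim\xi'$. Also $\Sigma_t^{-1}S_t=M_t^{-1}\dot M_t$, which is symmetric. Transposing gives (11), and hence (9).

**Optimality and uniqueness.** Put $\ell_t(x,y)=\bar r_tx+r_ty+\zeta(t)-r_t\zeta(1)$. Substituting $G_t=r_tG_1+B_t$ in (10) and in (1) gives

$$X_t=\ell_t(X_0,X_1)+B_t^A,\qquad Y_t=\ell_t(Y_0,Y_1)+B_t^{\tau_1I}.$$

By Lemma 1, the last terms are independent of the respective endpoints and have the same law. So $\mathbb P^\star$ and $\mathbb Q$ have the same conditional law given the endpoints $(x,y)=(\omega_0,\omega_1)$ of the path $\omega$. Their relative density is therefore that of their endpoint distributions:

$$\frac{d\mathbb P^\star}{d\mathbb Q}(\omega)=\frac{d\xi}{d\mathbb Q_0}(x)\;\frac{\mathcal N\big(y;\ \mu_1+A(x-\mu_0),\ \sigma^2A\big)}{\mathcal N\big(y;\ \zeta(1)+\tau_1x,\ \sigma^2\tau_1I\big)} .$$

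In the exponent of each Gaussian density, the only term involving both $x$ and $y$ is $x^\top y/\sigma^2$. It cancels, leaving

$$\frac{d\mathbb P^\star}{d\mathbb Q}(\omega)=e^{\varphi(\omega_0)+\psi(\omega_1)},\tag{14}$$

where $\psi$ is a quadratic polynomial and $\varphi$ is a quadratic polynomial plus $\log(d\xi/d\mathbb Q_0)$. Hence $\varphi\in L^1(\xi)$ and $\psi\in L^1(\xi')$.

Let $\mathbb P$ be any path law with end marginals $\xi$ and $\xi'$. The density (14) is positive $\mathbb P$-almost surely, so $\mathbb P\ll\mathbb Q$ if and only if $\mathbb P\ll\mathbb P^\star$. When these hold, integrating $\log\frac{d\mathbb P}{d\mathbb Q}=\log\frac{d\mathbb P}{d\mathbb P^\star}+\varphi(\omega_0)+\psi(\omega_1)$ against $\mathbb P$ gives

$$D_{\rm KL}(\mathbb P\|\mathbb Q)=D_{\rm KL}(\mathbb P\|\mathbb P^\star)+\int\varphi\,d\xi+\int\psi\,d\xi' .$$

When they fail, both sides are $+\infty$. The two integrals are finite and do not depend on $\mathbb P$. By Gibbs' inequality, $D_{\rm KL}(\mathbb P\|\mathbb P^\star)\ge0$, with equality exactly when $\mathbb P=\mathbb P^\star$. So $\mathbb P^\star$ is the unique minimizer. ∎

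## Appendix C. References with Matrix Coefficients

This appendix is not needed for Theorem 1. It shows that the argument stays short in the matrix setting studied by Chen et al. (2016) and Zhang and Stumpf (2025).

Let $c_t\in\mathbb R^{d\times d}$ and $g_t\in\mathbb R^{d\times m}$ be continuous, and let $\dot\tau_t=c_t\tau_t$ with $\tau_0=I$. Assume that $\Gamma=\int_0^1\tau_u^{-1}g_ug_u^\top\tau_u^{-\top}du$ is invertible. The change of variables $\omega_t\mapsto\Gamma^{-1/2}\tau_t^{-1}(\omega_t-\zeta(t))$ is a bijection of path space that preserves relative entropy and Gaussianity. We may therefore assume that

$$dY_t=g_t\,dW_t,\qquad q_t:=\int_0^tg_ug_u^\top du,\qquad q_1=I .$$

**Proposition C.1.** *Let $A\succ0$ solve (12) with $\sigma=1$. Put*

$$M_t=I+q_t(A-I),\qquad G_t=M_t\int_0^tM_u^{-1}g_u\,dW_u .$$

*With $X_0\sim\xi$ independent of $W$, the unique solution of (GSB) is the law of*

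$$X_t=(I-q_t)\mu_0+q_t\mu_1+M_t(X_0-\mu_0)+G_t .$$

*Proof.* The matrix $M_t$ is invertible because it has the same determinant as $I-q_t+q_t^{1/2}Aq_t^{1/2}\succ0$. From $M_tq_t=q_tM_t^\top$ we get

$$\frac{d}{dt}\big(M_t^{-1}q_t\big)=M_t^{-1}\dot q_t\big(I-(A-I)q_tM_t^{-\top}\big)=M_t^{-1}g_tg_t^\top M_t^{-\top}.$$

Hence $\mathbb E[G_sG_t^\top]=q_sM_t^\top$ for $s\le t$. In particular $G_1\sim\mathcal N(0,A)$, so $X_1\sim\xi'$.

As in Appendix A, the process $G_t-q_tG_1$ is independent of $G_1$. Its covariance for $s\le t$ is $q_s(I-q_t)$, which does not involve $A$. The noise term of the reference is the case $A=I$. The last step of Appendix B now applies with $\ell_t(x,y)=(I-q_t)x+q_ty$, $\sigma=\tau_1=1$ and $\zeta=0$. ∎
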